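# First-choice product line optimization: stronger formulations and the size of the convex hull for a fixed number of customer types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm selects a product line from $n$ candidates, and each of $K$ customer types buys its highest-ranked available option. Bertsimas and Mišić (2019) formulated this problem more tightly than their predecessors, and Ma (2023) and Khalid and Sturt (2025) tightened it further. For each fixed $r\ge2$ we give a formulation that convexifies every group of $r$ types exactly. It is at least as strong as all these formulations, and strictly stronger on some instances. Apart from the side constraints, its size is $O(K^2n\log^2n)$ for $r=2$ and $O(K^rn^{r/2})$ for $r\ge3$. With nonnegative profits and no side constraints, its worst-case integrality ratio is exactly $K/r$, against $K$ for the Bertsimas–Mišić formulation. For fixed $K\ge3$ and side constraints acting on disjoint blocks of boundedly many products, we obtain an ideal formulation of size $O(n^{K/2})$. This size is optimal in the worst case for blocks of two products, and also for $K=3$ without side constraints. Under a single limit on the number of products offered, the optimal exponent lies between $K/2$ and $K/2+2$.

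*Key words:* product line design; first-choice models; extended formulations; extension complexity.

## 1. Introduction

In the first-choice product line design (PLD) problem, each customer type ranks the candidate products, and the firm looks for the most profitable subset to offer. Exact methods rely on mixed-integer optimization, and their performance depends on the strength of the linear relaxation.

The main theorem of Bertsimas and Mišić (2019) states that their relaxation is contained in three others, including those of McBride and Zufryden (1988) and Belloni et al. (2008). They also show that it is exact for one type without side constraints. Further progress must therefore exploit the side constraints or the interaction between types. One can describe the interaction of $r$ types exactly by listing their joint choices, but there are $(n+1)^r$ of these.

We show that the square root of this number suffices for $r\ge3$, and that in general nothing smaller does. Our contributions are as follows.

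1. **Stronger formulations.** For fixed $r\ge2$, our level-$r$ formulation describes every group of $r$ types exactly. Its size, excluding the side constraints, is $O(K^rn^{r/2})$, with an extra factor $\log^2n$ when $r=2$. Level two already improves strictly on the formulations of Ma (2023) and Khalid and Sturt (2025).

2. **Exact integrality ratios.** With nonnegative profits and no side constraints, the worst ratio of the level-$r$ bound to the optimal profit is $K/r$. The ratio is $K$ for the Bertsimas–Mišić formulation and at least $K/2$ for its two successors.

3. **Matching lower bounds.** For fixed $K\ge3$, level $K$ is ideal and has size $O(n^{K/2})$ whenever the side constraints act on disjoint blocks of bounded size. We prove an unconditional worst-case lower bound of $\Omega(n^{K/2})$, both for disjoint pairs of mutually exclusive products and for a single width limit. Without side constraints our lower bound has exponent $(\lfloor2K/3\rfloor+1)/2$. It matches the upper bound for $K=3$ and leaves a gap for $K\ge4$.

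Section 2 reviews related work. Section 3 presents the formulation and the main results, Section 4 gives the construction behind the size bound, and Section 5 concludes. The proofs are in the companion that follows the references.

## 2. Literature review

Closest to this paper are Bertsimas and Mišić (2019), Ma (2023) and Khalid and Sturt (2025). Ma derives inequalities between pairs of types from incentive compatibility. Khalid and Sturt add a subset of these inequalities to the Bertsimas–Mišić model and use them to aggregate variables. We show that neither formulation is ideal even for two types.

The same choice constraints appear in plant location with customer preferences, for which Cánovas et al. (2007) and Vasilyev et al. (2013) give valid inequalities. Our level $r$ implies every inequality that is valid for the choice constraints and involves at most $r$ types. We make no claim about inequalities involving more types.

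Without side constraints, the convex hull of the PLD problem is affinely equivalent to a multilinear polytope whose hyperedges are prefixes of the rankings. For two types this hypergraph is $\beta$-acyclic, so Del Pia and Khajavirad (2022) give an ideal formulation of size $O(n^2)$. For general $K$ one can take a disjunction over all $(n+1)^K$ joint choices (Balas 1998). We know of no earlier bound with exponent below $K$ for arbitrary rankings.

Our tools come from several sources. The partition in Section 4, with its weights and its simplification of subproblems, is adapted from Chan's (2013) algorithm for the volume of a union of boxes, which builds on Overmars and Yap (1991). The passage from a dynamic program to a linear formulation is due to Martin et al. (1990). Capelli et al. (2023) use a circuit version of it for multilinear polytopes, including with cardinality constraints.

The lower bounds use the factorization method of Yannakakis (1991) and the squared inequalities of Fiorini et al. (2015). We combine these with the sunflower lemma, whose use in lower bounds is familiar from Razborov (1985). Gajarský et al. (2015) prove parameterized lower bounds for other polytopes.

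## 3. Method

### 3.1. Background

The options are the products $1,\dots,n$ and the no-purchase option $0$. Option $i$ earns profit $\pi_i$, with $\pi_0=0$. Type $k$ has probability $\lambda^k$ and ranking $\sigma^k$, a permutation of $\{0,\dots,n\}$ in which smaller values are preferred.

A product line is a vector $\mathbf x\in\{0,1\}^n$, and we put $x_0=1$. The line is *permissible* if it satisfies the side constraints $\mathbf{Cx}\le\mathbf d$. Let $\mathbf y^k(\mathbf x)$ be the unit vector of the available option that type $k$ ranks first. The problem is to maximize $\sum_k\lambda^k\boldsymbol\pi^\top\mathbf y^k(\mathbf x)$ over permissible lines. We write $Z^*$ for its value.

The *first-choice polytope* is the convex hull of the points $(\mathbf x,\mathbf y^1(\mathbf x),\dots,\mathbf y^K(\mathbf x))$ with $\mathbf x$ permissible. An *extended formulation* of a polytope is a linear system whose solution set projects onto it. Its *size* is its number of variables and constraints. We call a formulation *ideal* if its relaxation projects onto the first-choice polytope.

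Some side constraints can be convexified together with the choices.

**Definition 1.** A set $X\subseteq\{0,1\}^n$ is a *$q$-block set* if $X=\prod_BX_B$, where the blocks $B$ partition the products, $|B|\le q$, and each $X_B\subseteq\{0,1\}^B$ is arbitrary.

For example, offering each design at no more than one of $q$ prices defines a $q$-block set. We also consider *width limits* $L\le\sum_{i=1}^nx_i\le U$.

### 3.2. Mixed-integer optimization model

Fix a set $X\subseteq\{0,1\}^n$ containing all permissible lines. The 1-block set $X=\{0,1\}^n$ is always a valid choice. For a set $R$ of types, let
$$P_R=\operatorname{conv}\{(\mathbf x,(\mathbf y^k(\mathbf x))_{k\in R}):\mathbf x\in X\}.$$
For $1\le r\le K$, the *level-$r$ formulation* is
$$\begin{aligned}
\text{maximize}\quad&\sum_{k=1}^K\lambda^k\boldsymbol\pi^\top\mathbf y^k\\
\text{subject to}\quad&(\mathbf x,(\mathbf y^k)_{k\in R})\in P_R\quad\text{for all }R\text{ with }|R|=r,\\
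&\mathbf{Cx}\le\mathbf d,\qquad\mathbf x\in\{0,1\}^n.
\end{aligned}\tag{1}$$
Section 4 writes each membership constraint as an explicit linear system.

A binary vector is not a convex combination of other binary vectors. Hence (1) forces $\mathbf y^k=\mathbf y^k(\mathbf x)$ and is a valid formulation. Let $\mathcal F_r$ be the feasible region of its relaxation in the variables $(\mathbf x,\mathbf y)$, and let $Z_r^*$ be the relaxation's value.

### 3.3. Alternate formulations

Let $E_i^k=\{j:\sigma^k(j)\le\sigma^k(i)\}$. The relaxation $\mathcal F_{BM}$ of Bertsimas and Mišić (2019) consists of $\mathbf{Cx}\le\mathbf d$ and
$$\sum_{j=0}^ny_j^k=1,\qquad0\le y_i^k\le x_i\le\sum_{j\in E_i^k}y_j^k\qquad\text{for all }k\text{ and }0\le i\le n.\tag{2}$$
The relaxation $\mathcal F_{Ma}$ adds the inequalities of Ma (2023):
$$\sum_{j\in E_i^k}y_j^l\le\sum_{j\in E_i^k}y_j^k\qquad\text{for all }k,l,i.\tag{3}$$
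Written in the variables $(\mathbf x,\mathbf y)$, the relaxation $\mathcal F_{KS}$ of Khalid and Sturt (2025) adds a subset of (3) to $\mathcal F_{BM}$. We denote the three relaxation values by $Z^*_{BM}$, $Z^*_{Ma}$ and $Z^*_{KS}$.

### 3.4. Theoretical comparison of formulations

Our main result is the following.

**Theorem 1.** *Let $2\le r\le K$.*

*(a) For all rankings and side constraints,*
$$\mathcal F_K\subseteq\dots\subseteq\mathcal F_2\subseteq\mathcal F_{Ma}\subseteq\mathcal F_{KS}\subseteq\mathcal F_{BM}.$$

*(b) If $X$ is exactly the set of permissible lines, level $K$ is ideal.*

*(c) If $X$ is a $q$-block set, $\mathcal F_r$ has an extended formulation consisting of $\mathbf{Cx}\le\mathbf d$ and a system of size*
$$O(K^2n\log^2n)\ \text{ for }r=2,\qquad O(K^rn^{r/2})\ \text{ for }r\ge3.$$
*If $X$ is a $q$-block set intersected with width limits $L,U$, these bounds are multiplied by $(U+1)^2$. The implied constants depend only on $r$ and $q$.*

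The proof is in Section EC.1.1. Parts (a) and (b) follow quickly from the definition of (1). The substance is part (c), which rests on Section 4.

The first new containment can be strict even for two types.

**Proposition 1.** *For each $m\ge2$ there is an instance with $K=2$, $n=2m+3$ and no side constraints, and an $m$-dimensional affine subspace, that meets $\mathcal F_{Ma}$ in the cube $\|\boldsymbol\delta\|_\infty\le1$ and meets $\mathcal F_2$ in the cross-polytope $\|\boldsymbol\delta\|_1\le1$, in suitable coordinates $\boldsymbol\delta$. In particular, $\mathcal F_2$ has at least $2^m$ facets.*

The proof is in Section EC.1.2. Thus no polynomial-size family of inequalities in $(\mathbf x,\mathbf y)$ alone can match level two. The improvement also appears in the profit bound.

**Example 1.** Take four products with profits $1,2,2,4$ and no side constraints. Five types have probabilities $(2,2,2,1,1)/8$. Their preference lists, cut off at option $0$, are
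$$(2,1,3),\quad(3,1,2),\quad(1),\quad(2,4),\quad(3,4).$$
Set $x_1=\dots=x_4=1/2$, and split the types equally over the options $\{2,3\}$, $\{2,3\}$, $\{1,0\}$, $\{2,4\}$ and $\{3,4\}$, respectively. This point satisfies (2) and (3), so $Z^*_{Ma}\ge15/8$.

By (2), the objective is at most
$$1+\tfrac14\left[\boldsymbol\pi^\top(\mathbf y^1+\mathbf y^2)+x_1-x_2-x_3\right].$$
The bracket is at most $3$ for every product line, and hence on $P_{\{1,2\}}$. The line $\{2,4\}$ earns $14/8$. Therefore $Z_2^*=Z^*=14/8<Z^*_{Ma}$.

The worst case of every level can be determined exactly.

**Theorem 2.** *Let $1\le r\le K$. Over instances with $K$ types, any number of products, nonnegative profits, no side constraints and $Z^*>0$,*
$$\sup Z_r^*/Z^*=K/r.$$
*The corresponding supremum is $K$ for $Z^*_{BM}$, and at least $K/2$ for $Z^*_{Ma}$ and $Z^*_{KS}$.*

The proof is in Section EC.1.3. In particular, each level is strictly stronger than the preceding one on some instance.

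### 3.5. Ideal formulations when $K$ is fixed

We next ask whether a different construction could be smaller.

**Theorem 3.** *Fix $K\ge2$. In each case below, for all large $n$, there is an instance with $n$ products and $K$ types such that every extended formulation of its first-choice polytope has the stated number of inequalities.*

*(a) $\Omega(n^{K/2})$, with side constraints $x_i+x_j\le1$ on disjoint pairs of products.*

*(b) $\Omega(n^{K/2})$, with the single side constraint $\sum_{i=1}^nx_i\le U$ for some $U=\Theta(n)$.*

*(c) $\Omega(n^{(\lfloor2K/3\rfloor+1)/2})$, with no side constraints.*

The proof (Section EC.1.4) finds a face on which many choices vary independently and every function of two of them is affine. A sunflower argument shows that such a face has no small formulation. Combining Theorems 1 and 3 gives the following.

**Corollary 1.** *Fix $K\ge3$. The worst-case size of a smallest ideal formulation is:*

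*(a) $\Theta(n^{K/2})$ when the permissible lines form a $q$-block set, for each fixed $q\ge2$;*

*(b) between $\Omega(n^{K/2})$ and $O(n^{K/2+2})$ when the only side constraint is a width limit;*

*(c) $\Theta(n^{3/2})$ when $K=3$ and there are no side constraints.*

## 4. Compact formulation via space partitioning

We now describe $P_R$ for $R=\{1,\dots,r\}$, $r\ge2$, and a $q$-block set $X$. We generate its integer points by a small circuit and convert the circuit into a linear system.

### 4.1. From circuits to formulations

A *circuit* is a sequence of gates, each representing a finite set of vectors. An *input* gate $g$ represents one vector $\mathbf v_g$. A *union* gate represents the union of any number of earlier gates, possibly none. A *sum* gate represents the Minkowski sum of two earlier gates. Each use of one gate by another is a *wire*. The last gate, $o$, is a union gate called the output. The size of the circuit is its number of gates and wires.

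Give each gate $g$ a variable $f_g\ge0$ and each wire $w$ a variable $f_w\ge0$, and impose
$$\begin{aligned}
&f_o=1,\qquad\mathbf z=\textstyle\sum_{g\text{ input}}f_g\mathbf v_g,\\
&f_g=\textstyle\sum_{w\text{ leaving }g}f_w&&\text{for }g\ne o,\\
&f_g=\textstyle\sum_{w\text{ entering }g}f_w&&\text{for union gates }g,\\
&f_w=f_g&&\text{for wires }w\text{ entering a sum gate }g.
\end{aligned}\tag{4}$$

**Lemma 1.** *System (4) projects in $\mathbf z$ onto the convex hull of the output set.*

This is a form of the result of Martin et al. (1990). Section EC.1.5 gives a short proof.

### 4.2. Partitioning the joint choices

Describe a joint choice by the vector $\mathbf t\in\{0,\dots,n\}^r$ of the ranks of the chosen options. Let $\mathbf e^k(s)$ be the unit vector of the coordinate $y_i^k$ with $\sigma^k(i)=s$. Treat $\{0\}$ as an extra block whose only pattern is $x_0=1$.

Let $X_B(\mathbf t)$ consist of the patterns in $X_B$, padded with zeros, such that for all $i\in B$ and all $k$,
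$$\sigma^k(i)<t_k\Rightarrow x_i=0,\qquad\sigma^k(i)=t_k\Rightarrow x_i=1.$$
This set may be empty. A line induces $\mathbf t$ exactly when these conditions hold in every block. Hence, ignoring the constant coordinate $x_0$, the polytope $P_R$ is the convex hull of
$$V=\bigcup_{\mathbf t}\Big(\sum_k\{\mathbf e^k(t_k)\}+\sum_BX_B(\mathbf t)\Big).\tag{5}$$

The *$k$-thresholds* of a block $B$ are the numbers $\sigma^k(i)\pm\frac12$ for $i\in B$. The set $X_B(\mathbf t)$ changes only when some $t_k$ crosses a $k$-threshold of $B$.

A *cell* is a product $I_1\times\dots\times I_r$ of integer intervals. A $k$-threshold *cuts* the cell if $I_k$ has elements on both sides of it. A *corner* of the cell consists of a block, one of its $k$-thresholds and one of its $l$-thresholds, where $k<l$ and both thresholds cut the cell. A block is *open* if it has a corner. If $B$ is not open, then within the cell $X_B(\mathbf t)$ depends on at most one coordinate.

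We remove the corners using Chan's (2013) cutting rule.

**Algorithm 1.** Start with the cell $\{0,\dots,n\}^r$ at depth $0$. Process a cell at depth $d$ as follows.

1. If it has no corners, make it a leaf.
2. Otherwise put $a_d(k)=(k-1-d)\bmod r$. Give each corner in coordinates $k,l$ the weight $2^{(a_d(k)+a_d(l))/r}\in[1,4)$.
3. Take the coordinate $k$ with $a_d(k)=0$. If no corner involves $k$, create one child with the same cell. Otherwise create two children by splitting $I_k$ at a $k$-threshold that is a weighted median over the corners involving $k$.

**Lemma 2.** *Let $W=16\binom r2q^2(n+1)$. The corners of a cell at depth $d$ have total weight at most $W2^{-2d/r}$.*

The proof is in Section EC.1.6.

### 4.3. Overall construction

Lemma 2 gives $O(n^{r/2})$ leaves, and within each leaf the types choose independently. Describing each leaf separately would cost another factor of $n$. To avoid this, we account for a block as soon as it ceases to be open and share the resulting gates among all descendants.

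**Proposition 2.** *For fixed $r$ and $q$, the set $V$ is the output of a circuit of size $O(n\log^2n)$ if $r=2$ and $O(n^{r/2})$ if $r\ge3$. Restricting $V$ by width limits $L,U$ multiplies the size by $O((U+1)^2)$.*

Section EC.1.7 gives the circuit. The level-$r$ formulation contains one copy of (4) for each set $R$ of $r$ types.

## 5. Conclusions

We have given a hierarchy that strengthens the formulations of Bertsimas and Mišić, Ma, and Khalid and Sturt. We determined its worst-case integrality ratios for nonnegative profits without side constraints. For fixed $K\ge3$ and blocks of fixed size $q\ge2$, its top level has optimal worst-case size up to a constant factor.

The exact exponent remains open under a width limit, and for $K\ge4$ without side constraints. We have not run computational experiments and make no claim about solution times.

---

# Electronic companion

## EC.1. Proofs

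### EC.1.1. Proof of Theorem 1

**Part (a).** If $R'\subseteq R$, then $P_R$ projects onto $P_{R'}$, so the levels are nested.

Each constraint in (2) and (3) involves at most two types. It therefore holds on $\mathcal F_2$ if it holds for every product line. This is immediate for (2). For (3), if type $l$ chooses an option in $E_i^k$, that option is available, so type $k$ also chooses from $E_i^k$. The last two containments hold because constraints are dropped.

**Part (b).** Here $P_{\{1,\dots,K\}}$ is the first-choice polytope, and it satisfies $\mathbf{Cx}\le\mathbf d$.

**Part (c).** Apply Proposition 2 and Lemma 1 to each of the $\binom Kr$ sets $R$. ∎

### EC.1.2. Proof of Proposition 1

The products are $a,b,1,\dots,2m+1$, and the two rankings are
$$a,1,2,\dots,2m+1,0,b\qquad\text{and}\qquad b,1,2,\dots,2m+1,0,a.$$
Let $\varepsilon=1/(2m+2)$. For $\boldsymbol\delta\in\mathbb R^m$, define a point by

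- $x_a=x_b=x_1=\varepsilon$, and $x_i=2\varepsilon$ for $2\le i\le2m+1$;
- $y_a^1=y_1^1=\varepsilon$, and $y_{2j}^1=\varepsilon(1+\delta_j)$, $y_{2j+1}^1=\varepsilon(1-\delta_j)$ for $1\le j\le m$;
- $y_b^2=\varepsilon$, and $y_i^2=\varepsilon$ for $1\le i\le2m+1$.

All other $y$-coordinates are zero.

*The cube.* The constraints $0\le y_i^k\le x_i$ hold exactly when $\|\boldsymbol\delta\|_\infty\le1$. The rest of (2) then holds, since each type has total mass $1$ before option $0$ and mass $\varepsilon$ on each of its first two options. In (3), the slack for $k\ne l$ and a prefix not containing $0$ is $\varepsilon$ or $\varepsilon(1\pm\delta_j)$. For other prefixes the right side is $1$. So the point lies in $\mathcal F_{Ma}$ exactly when $\|\boldsymbol\delta\|_\infty\le1$.

*The cross-polytope.* If type 1 buys a numbered product and $b$ is not offered, type 2 buys the same product. Thus $\mathcal F_2$ satisfies
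$$\sum_{i\in J}(y_i^1-y_i^2)\le x_b\qquad\text{for all }J\subseteq\{1,\dots,2m+1\}.$$
Choosing $J$ to collect the positive terms gives $\|\boldsymbol\delta\|_1\le1$.

Conversely, let $\boldsymbol\delta$ be a signed unit vector. Let $i,i'$ be the numbered products with $y_i^1=2\varepsilon$ and $y_{i'}^1=0$. The point is then the average over the following $2m+2$ lines:
$$\{a,i'\},\qquad\{b,i\},\qquad\{1,\dots,2m+1\}\setminus\{i\},\qquad\{l\}\ \text{ for }2\le l\le2m+1,\ l\ne i'.$$
By convexity, the whole cross-polytope lies in $\mathcal F_2$. It has $2^m$ facets, and an affine section of a polytope has no more facets than the polytope. ∎

### EC.1.3. Proof of Theorem 2

*Upper bound.* Let $(\mathbf x,\mathbf y)\in\mathcal F_r$. Since profits are nonnegative, the inequality $\sum_{k\in R}\lambda^k\boldsymbol\pi^\top\mathbf y^k\le Z^*$ holds at every vertex of $P_R$, and hence at our point when $|R|=r$. Averaging over these sets gives $(r/K)Z_r^*\le Z^*$.

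*Lower bound.* Fix an integer $M\ge2$. For each $k$, create a product $o_k$ of profit $0$ and a class $A_k$ of $M$ products of profit $M^k$. Type $k$ ranks $o_k$ first, then the classes $A_1,\dots,A_k$ in this order, then option $0$. Let $\lambda^k=cM^{-k}$, where $c$ normalizes the probabilities.

If $A_j$ is the first class that a line meets, then types $k<j$ contribute nothing, and each type $k\ge j$ contributes at most $cM^{j-k}$. So $Z^*\le cM/(M-1)$.

Put $\theta=1/(rM+1)$. For every $k$, set
$$x_i=y_i^k=\theta\quad(i\in A_k),\qquad x_{o_k}=y_{o_k}^k=1-M\theta,$$
with all other $y$-coordinates zero. Given $R$ with $|R|=r$, consider these $rM+1$ lines:

- $\{i\}\cup\{o_l:l\in R\setminus\{k\}\}$, for each $k\in R$ and $i\in A_k$;
- $\{o_l:l\in R\}\cup\bigcup_{l\notin R}A_l$.

Add each $o_l$ with $l\notin R$ to any $rM+1-M$ of the lines. This changes no choice of a type in $R$. The average over the lines is $(\mathbf x,(\mathbf y^k)_{k\in R})$, so our point lies in $\mathcal F_r$. Its value is $cKM\theta$, and therefore
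$$\frac{Z_r^*}{Z^*}\ge\frac{K(M-1)}{rM+1}\longrightarrow\frac Kr\qquad\text{as }M\to\infty.$$

Proposition 4 of Bertsimas and Mišić (2019) states that (2) is integral for a single type. Hence $\mathcal F_{BM}=\mathcal F_1$ without side constraints, and its ratio is $K$. The last claim follows from $\mathcal F_2\subseteq\mathcal F_{Ma}\subseteq\mathcal F_{KS}$. ∎

### EC.1.4. Proof of Theorem 3

We first prove a general lower bound.

**Lemma EC.1.** *Fix $p\ge2$, and let $D_1,\dots,D_p$ be sets of size $m$. Suppose that each vertex of a face $F$ of a polytope $P$ has a label $h\in D_1\times\dots\times D_p$, and that every label occurs. Suppose also that, for all $k<l$, every function of $(h_k,h_l)$ agrees with an affine function on the vertices of $F$. Then every extended formulation of $P$ has $\Omega(m^p)$ inequalities.*

*Proof.* Take a formulation with $N$ inequalities. Adding equations gives a formulation $Q$ of $F$. Let $\ell_1,\dots,\ell_N$ be the slacks of its inequalities, and put $\ell_0=1$. For each label $h$, choose a point $u(h)\in Q$ that projects to a vertex with that label. Define
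$$T_j=\{h:\ell_j(u(h))>0\}.$$

Regard the sets $D_k$ as disjoint, and each label as a $p$-element subset of their union $D$. For $A\subseteq D$, the function $(1-|h\setminus A|)^2$ is a sum of functions of at most two coordinates of $h$. It therefore agrees on the vertices with an affine function that is nonnegative on $F$. By Farkas' lemma, there are $\mu_{A,j}\ge0$ with
$$(1-|h\setminus A|)^2=\sum_{j=0}^N\mu_{A,j}\,\ell_j(u(h))\qquad\text{for all }h.$$

Call $A$ *good* for a set $T$ of labels if no $h'\in T$ has $|h'\setminus A|=1$. If $\mu_{A,j}>0$, then $A$ is good for $T_j$. If $h\subseteq A$, the left side above is $1$, so some $j$ has both $h\in T_j$ and $\mu_{A,j}>0$. Taking $A$ to be a uniformly random subset of $D$ gives
$$m^p\le\sum_{j=0}^N\ \sum_{h\in T_j}\Pr[A\text{ is good for }T_j\mid h\subseteq A].\tag{EC.1}$$

We bound the inner sum for an arbitrary set $T$ of labels. A *sunflower* is a family of distinct sets whose pairwise intersections all coincide. The lemma of Erdős and Rado (1960) states that any family of more than $p!\,s^p$ sets of size $p$ contains a sunflower with $s+1$ members.

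For $h\in T$, let $s(h)$ be the largest size of a sunflower in $T$ that contains $h$. The labels with $s(h)=s$ contain no sunflower of size $s+1$, so there are at most $p!\,s^p$ of them.

Fix $h$ and a sunflower of size $s(h)$ containing it. For its other members $h'$, the sets $h'\setminus h$ are nonempty and pairwise disjoint. Given $h\subseteq A$, the events $|h'\setminus A|=1$ are therefore independent, and each has probability at least $2^{-p}$. A good $A$ avoids all of them. Hence each inner sum in (EC.1) is at most
$$C_p=\sum_{s\ge1}p!\,s^p(1-2^{-p})^{s-1}<\infty.$$
It follows that $N+1\ge m^p/C_p$. ∎

**Common construction.** Each instance below has $\Theta(m^2)$ products. To reach a given $n$, take $m=\Theta(\sqrt n)$, add products that every type ranks last, and pass to the face where these are not offered.

Each type $k$ owns some products called *selectors*, each with a *digit* in $\{0,\dots,m\}$. A product not owned by $k$ may have a *level* in $\{1,\dots,m\}$ for $k$. Type $k$ ranks the options in the following order, with ties broken arbitrarily:

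> own selectors of digit $m$; products of level $m$; own selectors of digit $m-1$; products of level $m-1$; …; products of level $1$; own selectors of digit $0$; option $0$; everything else.

Let $F_0$ be the face on which each type $k$ buys one of its own selectors and $x_s=y_s^k$ for all its selectors $s$. Its vertices are the permissible lines with two properties:

- Exactly one selector of each type $k$ is offered. We call its digit $h_k$.
- Every offered product that has a level for $k$ has level at most $h_k$.

On these vertices, any function of the selector bought by $k$ is linear in $\mathbf y^k$.

A *grid* for types $k<l$ consists of products $w_{ab}^{kl}$, $1\le a,b\le m$, with level $a$ for $k$, level $b$ for $l$, and no other levels. The grid is *full* at a vertex if
$$x_{w_{ab}^{kl}}=\mathbb I\{h_k\ge a\}\,\mathbb I\{h_l\ge b\}\qquad\text{for all }a,b.$$
The functions on the right, with $0\le a,b\le m$, span all functions of $(h_k,h_l)$. So if the grid is full at every vertex of a face of $F_0$, every function of $(h_k,h_l)$ is affine on those vertices.

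**Part (a).** Use one selector for each type and digit, and a grid for every pair of types. For each grid product $w=w_{ab}^{kl}$, add a product $u$ with level $a$ for $k$ only and a product $v$ with level $b$ for $l$ only. Impose $x_u+x_v\le1$.

Write $\alpha=\mathbb I\{h_k\ge a\}$ and $\beta=\mathbb I\{h_l\ge b\}$. At the vertices of $F_0$ we have $x_u+x_v\le\max(\alpha,\beta)$ and $x_w\le\min(\alpha,\beta)$. Thus the linear inequality
$$x_u+x_v+x_w\le\alpha+\beta$$
is valid on $F_0$. On the face where all these inequalities are tight, all grids are full.

Every $h\in\{0,\dots,m\}^K$ occurs on this face: offer $w$ whenever its levels allow, and one of $u,v$ whenever the level of at least one allows. Lemma EC.1 gives $\Omega(m^K)=\Omega(n^{K/2})$.

**Part (b).** Use the same selectors and grids, without the products $u,v$. For each $k$ and $1\le a\le m$, add $a$ products with level $a$ for $k$ only.

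Put $H=\sum_kh_k$ and $T(H)=H(H+1)/2$. Given $h$, the number of non-selector products introduced so far that may be offered is
$$\sum_{k<l}h_kh_l+\sum_k\frac{h_k(h_k+1)}2=T(H).$$
For each $j=1,\dots,Km$, add a group of $j$ *fillers*. These have no levels, and each has weight $c_i=1/j$. Set $U=K+T(Km)$, and restrict $F_0$ to its face where exactly $U$ products are offered.

A vertex of this face contains at least $T(Km)-T(H)=\sum_{j=H+1}^{Km}j$ fillers. The lightest set of that many fillers consists of the groups $j>H$, and it has weight $Km-H$. So
$$H+\sum_{i\text{ filler}}c_ix_i\ge Km$$
is valid on the face, and every $h$ attains equality.

Since the weights are positive, equality forces exactly $T(Km)-T(H)$ fillers. All $T(H)$ allowed products with levels must then be offered, so all grids are full. Lemma EC.1 again gives $\Omega(m^K)$.

**Part (c).** Divide the types into $g=\lceil K/3\rceil$ groups of two or three. Order each group cyclically, and let $k^+$ be the successor of $k$. Type $k$ owns selectors $s_{ac}^k$ for $0\le a,c\le m$. The selector $s_{ac}^k$ has digit $a$ and, if $c\ge1$, level $c$ for type $k^+$. Add a grid for each pair of types in different groups.

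Let $c_k$ be the second index of the selector bought by $k$. The linear inequalities $c_k\le h_{k^+}$ are valid on $F_0$. Let $F_1$ be the face where they are all tight. For any $h$, the selectors $s^k_{h_kh_{k^+}}$, together with any grid products whose levels allow them, form a vertex of $F_1$.

On $F_1$, every function of $(h_k,h_{k^+})$ is linear in $\mathbf y^k$. This covers all pairs within a group, because groups have at most three members. In particular, if $H_j$ is the sum of the digits in group $j$, then $H_j^2$ is affine on the vertices of $F_1$. At these vertices,
$$2\sum_{w\text{ in a grid}}x_w\ \le\ 2\sum_{j<j'}H_jH_{j'}\ \le\ (g-1)\sum_jH_j^2.$$
The second inequality has slack $\sum_{j<j'}(H_j-H_{j'})^2$.

The two outer expressions are affine, so their equality defines a face $F_2$. Its vertices are exactly those of $F_1$ with all grids full and $H_1=\dots=H_g$. On them, every function of two digits is affine.

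It remains to find digits that vary independently. Take $m=5\nu$ and choose a leader in each group. By setting $y$-variables to zero, restrict the digit of the first leader to $\{2\nu,\dots,3\nu-1\}$ and those of all non-leaders to $\{0,\dots,\nu-1\}$.

For every choice of these digits, $2\nu\le H_1\le5\nu$. The non-leaders of any group have digit sum at most $2\nu$. So each remaining leader has exactly one digit in $\{0,\dots,m\}$ that makes $H_j=H_1$.

The restricted digits therefore serve as labels in Lemma EC.1, with $p=K-g+1=\lfloor2K/3\rfloor+1$. The resulting bound is $\Omega(\nu^p)=\Omega(n^{p/2})$. ∎

### EC.1.5. Proof of Lemma 1

Expand a vector of the output set into a derivation tree, which uses one incoming wire at each occurrence of a union gate and both at each occurrence of a sum gate. Counting the occurrences of each gate and wire gives a solution of (4) whose $\mathbf z$ is that vector. By convexity, the projection contains the convex hull.

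Conversely, take a solution of (4). For each gate with $f_g>0$, in order, define a point $\mathbf z_g$ in the convex hull of its set:

- At an input, take $\mathbf v_g$.
- At a sum gate, add the points of its two sources.
- At a union gate, average the points of its sources with weights $f_w/f_g$.

These points are well defined, because the source of a wire with positive flow also has positive flow. Put $\mathbf z_g=0$ when $f_g=0$. Every non-input gate then satisfies
$$f_g\mathbf z_g=\sum_{w\text{ entering }g}f_w\mathbf z_{\mathrm{source}(w)}.$$
Summed over all non-input gates, the right sides give $\sum_{g\ne o}f_g\mathbf z_g$. Cancelling common terms leaves $\mathbf z_o=\sum_{g\text{ input}}f_g\mathbf v_g=\mathbf z$. ∎

### EC.1.6. Proof of Lemma 2

There are at most $n+1$ blocks. Each has at most $\binom r2(2q)^2$ corners, of weight below $4$. This proves the bound at depth $0$.

Suppose coordinate $k$ is selected at depth $d$. Then $a_{d+1}(l)=a_d(l)-1$ for $l\ne k$, while $a_{d+1}(k)=a_d(k)-1+r$. So the weight of a surviving corner is multiplied by $2^{-2/r}$ if it does not involve $k$, and by $2\cdot2^{-2/r}$ if it does.

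A corner involving $k$ survives in a child only if its $k$-threshold lies strictly on that child's side of the median. Such corners carry at most half of the old weight of the corners involving $k$. No new corners appear. Hence each child has at most $2^{-2/r}$ times the total weight of its parent. ∎

### EC.1.7. Proof of Proposition 2

**The sets to be represented.** Follow any path from the root in the tree of Algorithm 1. At the first node where a block $B$ is not open, *assign* it to a coordinate $k$ such that no $l$-threshold of $B$ with $l\ne k$ cuts the cell. All descendants inherit this assignment.

For a node $v$ with cell $\prod_kI_k^v$, and for $s\in I_k^v$, put
$$G_k^v(s)=\{\mathbf e^k(s)\}+\sum_{B\text{ assigned to }k}X_B(\mathbf t).$$
Here $\mathbf t$ is any point of the cell with $t_k=s$. By the assignment rule, the choice of $\mathbf t$ does not matter.

Let $\mu_v$ be the number of open blocks at $v$. Their $k$-thresholds divide $I_k^v$ into at most $2q\mu_v+1$ intervals, which we call *pieces*. For every node $v$, coordinate $k$ and piece $J$, we construct a gate for
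$$G_k^v(J)=\bigcup_{s\in J}G_k^v(s).$$

**The root.** Since $n\ge1$, every block has a cutting threshold in every coordinate, so every block is open. The pieces are singletons, and the required gates are the $O(n)$ inputs $\mathbf e^k(s)$.

**From a node $v$ to a child $w$.** A split takes place at a threshold of a block open at $v$, and every block open at $w$ is open at $v$. Hence each piece of $w$ is a union of pieces of $v$.

Fix $k$. Let $J_1<\dots<J_p$ be the pieces of $v$ contained in $I_k^w$, and let $\mathcal N$ be the set of blocks newly assigned to $k$ at $w$. These blocks are open at $v$, so $|\mathcal N|\le\mu_v$.

For $B\in\mathcal N$, no $k$-threshold of $B$ lies inside a piece $J_j$, and no threshold of $B$ in another coordinate cuts the cell of $w$. So $X_B(\mathbf t)$ is the same set for all $\mathbf t$ in that cell with $t_k\in J_j$. Call it $X_{B,j}$, and let $S_j=\sum_{B\in\mathcal N}X_{B,j}$, where an empty sum is $\{\mathbf0\}$. For each piece $J$ of $w$,
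$$G_k^w(J)=\bigcup_{j:\,J_j\subseteq J}\big(G_k^v(J_j)+S_j\big).$$
Once the sets $S_j$ are available, these identities need $O(\mu_v)$ gates and wires in total.

Each $X_{B,j}$ is a union of at most $2^q$ inputs. Build $S_1$ as a balanced binary tree of sum gates with leaves $X_{B,1}$. As $j$ increases, each $X_{B,j}$ changes at most $2q$ times. At each change, create a new leaf and new copies of the $O(\log(2\mu_v))$ gates above it, and reuse all other gates. This standard path-copying step produces $S_1,\dots,S_p$ with $O(\mu_v\log(2\mu_v))$ gates and wires.

**The output.** At a leaf $v$, every block is assigned and each $I_k^v$ is a single piece. Minkowski sums distribute over unions, so $\sum_kG_k^v(I_k^v)$ is exactly the part of (5) with $\mathbf t$ in the cell of $v$. The leaf cells partition $\{0,\dots,n\}^r$. Therefore the union of these sums over all leaves is $V$. This step costs $O(1)$ per leaf, which we charge to the leaf's parent.

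**The size.** There are at most $2^d$ nodes at depth $d$. Every corner has weight at least $1$, so Lemma 2 gives $\mu_v\le W2^{-2d/r}$. Internal nodes thus have depth at most $D=\frac r2\log_2W$, and we can write the bound as $\mu_v\le2^{2(D-d)/r}$. Since $2^D=W^{r/2}$, the total size is at most a constant times
$$n+W^{r/2}\sum_{0\le d\le D}2^{-(D-d)(1-2/r)}\Big(1+\frac{2(D-d)}r\Big).$$
For $r\ge3$, the sum is bounded by a constant depending only on $r$. For $r=2$, it is $O(D^2)$. Since $W=O(n)$, the claimed bounds follow.

**Width limits.** Replace each gate $g$ by gates $g^0,\dots,g^U$, where $g^c$ represents the vectors of $g$ with $\sum_{i=1}^nx_i=c$.

- A copy of an input is either that input or the empty union.
- A union gate is copied separately for each $c$.
- If $g$ is the sum of $g_1$ and $g_2$, then $g^c=\bigcup_{a=0}^c(g_1^a+g_2^{c-a})$. This is correct because all vectors are nonnegative and integral.

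The new output is the union of $o^L,\dots,o^U$. The size grows by a factor $O((U+1)^2)$. ∎
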